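# Complete Generalizations of Recursive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Table completeness statements say which parts of a database are complete. Corman, Nutt and Savković showed how to compute the Minimal Complete Generalization (MCG) of a conjunctive query under such statements. We ask what becomes of the MCG when the query is recursive. Among the queries preserved under homomorphisms, every Datalog query has an MCG. It is again a Datalog query, if unsafe rules are allowed, and it is computable although completeness of Datalog queries is undecidable. Among all queries the MCG can be tighter, and we classify its data complexity. The finite sets of statements fall into three decidable classes, in which the MCG of every Datalog query is in PTime, NP and ExpTime, respectively. For every set, some query attains the bound of its class once three fixed acyclic statements on fresh relations are added.

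## 1 Introduction

A database is often known to be complete only in parts. Following Motro [12] and Levy [9], one compares the available database with an unknown ideal one. A *table completeness statement* (TCS) describes ideal facts that are guaranteed to be available, and a query is *complete* if the statements force it to have the same answers on both databases. An incomplete query can be replaced by a complete generalization, which misses none of the ideal answers. One then wants as few additional answers as possible.

As a running example, take a table of direct flights. Its provider might guarantee that it lists *(i)* all flights that leave a hub, *(ii)* all flights that can be continued by another flight, or *(iii)* all flights that have a return flight. Typical queries over such a table concern itineraries of any length, so they are recursive. Does a recursive query have a best complete generalization, and how hard is that generalization to evaluate? We will see that the three guarantees lead to three different complexities.

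Completeness reasoning was reduced to query containment in [14]. Complete approximations appeared in [15], and Corman, Nutt and Savković [6] developed their theory for conjunctive queries (CQs). They obtain the MCG of a CQ by deleting atoms until a fixed point is reached. Both the query and its generalizations are CQs there, and we lift both restrictions. Approximations of Datalog by nonrecursive queries were studied in [4], without completeness statements. ExpTime data complexity is known for inference about hidden relations under constraints [2], and Lutz and Sabellek [11] give a decidable complexity trichotomy for ontology-mediated queries. We know of no earlier results on complete generalizations of recursive queries.

**Contributions.**

- We compute a Datalog program for the MCG of a Datalog query among the queries preserved under homomorphisms (Theorem 3). Its size is doubly exponential, which is unavoidable as long as arities stay polynomial.
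- We prove a decidable trichotomy for the MCG among *all* queries (Theorem 13, our main result). For a fixed set of statements, extended by three auxiliary ones, the worst case over Datalog queries is PTime-complete, NP-complete or ExpTime-complete. Guarantees *(i)*, *(ii)* and *(iii)* fall into these three cases, in this order.
- In the third case, some Datalog query has no MCG among the polynomial-time queries (Corollary 17).

**Organization.** Section 2 characterizes completeness for arbitrary queries. Section 3 constructs MCGs in Datalog, and Section 4 proves the trichotomy. Two proofs are given in the appendix.

## 2 Query Completeness

**Preliminaries.** An *instance* is a finite set of facts over a finite schema and an infinite set $\mathsf{dom}$ of values. A *query* maps instances to sets of tuples and commutes with all permutations of $\mathsf{dom}$ that fix some finite set. It is *preserved under homomorphisms* if, for some finite set, every map $h$ that fixes this set and satisfies $hD\subseteq D'$ also satisfies $hQ(D)\subseteq Q(D')$. We write $Q\sqsubseteq Q'$ for containment. To *evaluate* a fixed query $Q$ is to decide, given $D$ and $\bar t$, whether $\bar t\in Q(D)$.

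Datalog rules may contain constants. Like the generalized CQs of [6], they may be unsafe, and their variables range over $\mathsf{dom}$. Datalog queries are preserved under homomorphisms.

Let $U$ be a finite set of values that contains the constants of a program $Q$. A *$U$-proof tree* is a finite tree of ground instances of rules. The root derives a goal fact, and the children of a node derive the intensional facts in its body. We require that the nodes containing a given value outside $U$ are connected, and that a node shares such a value with its parent only if it occurs in the node's head.

For a node $v$, let $S_v$ be its set of extensional facts, and let $V_v$ consist of $U$ and the values at $v$. The *body* of the tree is $B=\bigcup_v S_v$. Its *answer* is the tuple derived at the root, which belongs to $Q(B)$. Renaming the values of a derivation apart gives the usual converse (cf. [5]):

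> (P) If $\bar t\in Q(D)$, there are a $U$-proof tree with body $B$ and answer $\bar s$, and a map $h$ with $hB\subseteq D$ and $h\bar s=\bar t$. The map fixes $U$, sends all other values outside $U$, and is injective on each $V_v$.

**Completeness Theory.** A TCS has the form $\mathit{Compl}(A;G)$, where $A$ is an atom and the *condition* $G$ is a conjunction of atoms. Throughout, $\mathbf C$ is a finite set of TCSs, $V_0$ is its set of constants, and $\rho\ge1$ bounds the number of atoms in a condition.

A fact $a$ is *supported in* a set $S$ if $\beta A=a$ and $\beta G\subseteq S$ for some statement and some assignment $\beta$. Let $T_{\mathbf C}(D)$ consist of the facts of $D$ that are supported in $D$. As in [6], a query is *complete* if
$$Q(D^i)=Q(D^a)\quad\text{whenever}\quad T_{\mathbf C}(D^i)\subseteq D^a\subseteq D^i .$$
A *complete generalization* of $Q$ is a complete query $Q'$ with $Q\sqsubseteq Q'$. It is an *MCG* within a class of queries if it is minimal under $\sqsubseteq$ among the complete generalizations in that class.

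**Reasoning about Query Completeness.** Call $S$ *closed* if $T_{\mathbf C}(S)=S$. Unions of closed sets are closed, and so are images of closed sets under maps that fix $V_0$. Hence every instance $D$ has a largest closed subset, its *kernel* $K(D)$. It is the limit of the decreasing sequence $T_{\mathbf C}^n(D)$.

**Proposition 1 (Characterization of Completeness).** *A query $Q$ is complete iff $Q(D)=Q(K(D))$ for all $D$.*

*Proof.* A complete query has the same answers on $D$ and $T_{\mathbf C}(D)$, and by iteration on $K(D)$. Conversely, $T_{\mathbf C}(D^i)\subseteq D^a\subseteq D^i$ implies $K(D^i)\subseteq D^a\subseteq D^i$, so the two instances have the same kernel. ∎

**Example 2.** We express the three guarantees as follows. The first set also declares the lists of cities and hubs complete, and the second is taken from [6].
$$\begin{aligned}
\mathbf C_{\rm hub}&=\{\mathit{Compl}(\mathit{conn}(X,Y);\mathit{hub}(X)),\ \mathit{Compl}(\mathit{hub}(X);\mathit{true}),\ \mathit{Compl}(\mathit{city}(X);\mathit{true})\},\\
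\mathbf C_{\rm next}&=\{\mathit{Compl}(\mathit{conn}(X,Y);\mathit{conn}(Y,Z))\},\\
\mathbf C_{\rm back}&=\{\mathit{Compl}(\mathit{conn}(X,Y);\mathit{conn}(Y,X))\}.
\end{aligned}$$

Completeness of Datalog queries is undecidable. Indeed, let $Q_1,Q_2$ use only relations that are declared complete, and let $p$ be a relation without a statement. Then $(Q_1\wedge\exists X\,p(X))\vee Q_2$ is complete iff $Q_1\sqsubseteq Q_2$, and containment of Datalog queries is undecidable [17].

## 3 Query Generalization in Datalog

In this section we compare generalizations that are preserved under homomorphisms.

**Theorem 3 (MCGs in Datalog).** *Given a Datalog program $Q$ and a set $\mathbf C$, one can compute in doubly exponential time a Datalog program $Q^{\rm hom}$ such that*

1. *$Q^{\rm hom}$ is a complete generalization of $Q$;*
2. *$Q^{\rm hom}$ is contained in every complete generalization of $Q$ that is preserved under homomorphisms.*

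*The construction preserves linearity and does not increase the largest intensional arity.*

In particular, the programs $Q^{\rm hom}$ express exactly the complete Datalog queries. These queries thus have an effective syntax.

We first define $Q^{\rm hom}$ as an infinite union. Let $U$ be the set of constants of $Q$ and $\mathbf C$. For each $U$-proof tree with body $B$ and answer $\bar s$, take the CQ with head $\bar s$ and body $K(B)$, reading the values outside $U$ as variables.

**Proposition 4 (The MCG is a Union of Kernels).** *The union $Q^{\rm hom}$ of these CQs satisfies Claims 1 and 2 of Theorem 3.*

*Proof.* The union contains $Q$ by (P). Every match of $K(B)$ in an instance $D$ has a closed image and so lies in $K(D)$. Hence the union is complete.

Let $Q'$ be a complete generalization that is preserved under the homomorphisms fixing a finite set $U'$. Rename a given proof tree so that its values outside $U$ avoid $U'$. Then $\bar s\in Q(B)\subseteq Q'(B)=Q'(K(B))$. By preservation, every answer of the associated CQ is an answer of $Q'$. ∎

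**Computing the MCG.** Whether a fact lies in $K(B)$ can depend on distant nodes of the proof tree, both above and below it. We certify that a fact is deleted by recording, at each node, the order in which small queries become false.

Let $V\supseteq V_0$ be finite. A *test over $V$* is a Boolean CQ with at most $\rho$ atoms whose constants lie in $V$, taken up to renaming of variables. Facts over $V$ and the empty conjunction are tests. The number of tests is singly exponential in general, and polynomial in $|V|$ for a fixed schema and fixed $\mathbf C$.

**Definition 5 (Timetable).** Let $S$ be a set of facts over $V$. A *timetable* for $(V,S)$ assigns a time $\tau(q)\in\mathbb Q\cup\{\infty\}$ to every test $q$ over $V$, such that:

- (T1) If $q_1\wedge\dots\wedge q_m$ implies $q$, then $\tau(q)\ge\min_i\tau(q_i)$, where $\min\emptyset=\infty$.
- (T2) If $a\in S$, $\mathit{Compl}(A;G)\in\mathbf C$, and $\beta$ assigns the variables of $A$ so that $\beta A=a$, then $\tau(a)=\infty$ or $\tau(a)>\tau(\beta G)$.

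It suffices to check (T1) for $m\le\rho$. We obtain timetables in two ways.

- Every instance $I\supseteq S$ has an *actual timetable*, in which $\tau(q)$ is the number of $n\ge0$ such that $q$ holds in $T_{\mathbf C}^n(I)$. A fact has time $\infty$ there iff it lies in $K(I)$.
- If $h\colon V'\to V$ fixes $V_0$ and maps $S'$ into $S$, then a timetable $\tau$ for $(V,S)$ *pulls back* to the timetable $q\mapsto\tau(hq)$ for $(V',S')$.

**Lemma 6 (Soundness of Timetables).** *Consider a finite tree whose nodes $v$ carry pairs $(V_v,S_v)$ and timetables $\tau_v$ for them. Suppose that the nodes containing any given value are connected, and that adjacent timetables agree on their common tests. Let $\lambda\in\mathbb Q$ and*
$$S^\lambda=\{\,b\mid b\in S_w\text{ and }\tau_w(b)\ge\lambda\text{ for some node }w\,\}.$$
*If $a\in S_v$ is supported in $S^\lambda$, then $\tau_v(a)>\lambda$.*

*Proof.* Root the tree at $v$, and assign each fact of $S^\lambda$ to a node that witnesses its membership. We show, by induction from the leaves, that $\tau_w(q)\ge\lambda$ for every test $q$ over $V_w$ that holds in the facts assigned to the subtree of $w$.

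Fix a match of $q$, and replace the variables matched in $V_w$ by their values. Group the atoms by where their images are assigned: to $w$ itself, or to the subtree of a child $w'$. The atoms of the first group are facts with time at least $\lambda$ at $w$. The group of $w'$ is a test over $V_w\cap V_{w'}$, by connectedness. It has time at least $\lambda$ by induction and agreement.

Each remaining variable is matched outside $V_w$ and therefore occurs in only one group. So the groups together imply $q$, and (T1) completes the induction. The lemma now follows from (T2). ∎

The *order type* of a timetable on a set of tests records how their times compare and which of them are $\infty$. Conditions (T1) and (T2) depend only on order types. Suppose that adjacent nodes of a tree have the same order type on some set of common tests. Working down from the root and applying order automorphisms of $\mathbb Q$, we can then make the times on these tests equal. We call this *rescaling*.

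*Proof of Theorem 3.* A *state* is an intensional fact together with an order type on the tests over $U$ and the values of that fact. A *transition* is a rule instance $v$ together with the order type of a timetable for $(V_v,S_v)$. Both are taken up to renaming of values outside $U$. They can be listed in doubly exponential time. A transition determines a state for each of its intensional facts.

The new program has a predicate for each state and a rule for each transition. To obtain the rule, replace each intensional predicate by that of its state, delete the extensional facts with finite time, and turn the values outside $U$ into variables. The new goal is the union of the states of the old goal. Arities and linearity are preserved.

A state fixes the constants and the equalities among its arguments. Hence, after rescaling, the unfoldings of the new program correspond to the $U$-proof trees of $Q$ with agreeing timetables. An unfolding retains the facts with time $\infty$.

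These facts include $K(B)$. Otherwise, choose $v$ and $a\in K(B)\cap S_v$ with the least time $\lambda=\tau_v(a)$, which is finite. Then $a$ is supported in $K(B)\subseteq S^\lambda$, contradicting Lemma 6. On the other hand, the actual timetable of $B$ retains exactly $K(B)$. The program is therefore equivalent to the union in Proposition 4. ∎

Refining predicates by finite information about proof trees is an established technique [5, 10]. The mere existence of a program could also be derived from Proposition 4 and the closure properties of context-free graph grammars [7, 8]. Timetables give the size bound, and we need them again in Section 4. The following proposition, proved in Appendix A, shows that a doubly exponential size is necessary for polynomial arities.

**Proposition 7 (Size of MCGs).** *There are programs $Q_n$ and sets $\mathbf C_n$ of size polynomial in $n$ such that every Datalog program for $Q_n^{\rm hom}$ of size $\sigma$ and intensional arity at most $k$ satisfies $(k+1)\log\sigma=\Omega(2^n)$.*

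## 4 Query Generalization among All Queries

We now put no restriction on the generalizing query.

**Proposition 8 (The Optimal Generalization).** *The query*
$$Q^{\rm opt}(D)=\bigcup\{\,Q(D')\mid K(D')=K(D)\,\}$$
*is a complete generalization of $Q$ and is contained in all others.*

*Proof.* It contains $Q$ and depends only on $K(D)$. If $Q'$ is a complete generalization and $K(D')=K(D)$, then $Q(D')\subseteq Q'(D')=Q'(D)$. ∎

**Example 9.** Take $\mathbf C_{\rm hub}$ and $Q(X,Y)\leftarrow \mathit{city}(X),\mathit{city}(Y),\mathit{conn}(X,Y)$. Then $Q^{\rm hom}$ returns all pairs of cities. The query $Q^{\rm opt}$ omits $(x,y)$ if $x$ is a hub and no flight from $x$ to $y$ is recorded.

### 4.1 Three Classes of Statements

Evaluating $Q^{\rm opt}$ amounts to adding facts to a closed instance without enlarging its kernel. The cost depends on how the added facts can support each other.

**Definition 10 (Extension).** In a *marked instance*, each fact is marked *kept* or *added*, and each value outside $V_0$ is marked *old* or *new*. A *morphism* fixes $V_0$, maps facts to facts, and preserves all marks. An *extension* is a marked instance whose kept facts form a closed set and contain no new value. It is *harmful* if its kernel contains an added fact, and *harmless* otherwise.

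The *incidence graph* of a marked instance has as vertices its facts and its values outside $V_0$. One edge joins a fact to each such value that it contains. We call the instance

- *scattered* if no path joins two distinct added facts;
- *tree-like* if no cycle passes through a new value.

Let $\mathcal F$ be one of these two classes. A fact $a$ has an *$\mathcal F$-support* in a marked instance $S$ if there are $F\in\mathcal F$, a fact $a'\in F$ supported in $F$, and a morphism $F\to S$ that maps $a'$ to $a$. Both classes are closed under subsets, so $F$ needs at most $\rho+1$ facts.

**Definition 11 (Scattered and Tree-Like Sets).** An extension with kept facts $D$ is *$\mathcal F$-harmful* if there is a nonempty set $N$ of added facts, each of which has an $\mathcal F$-support in $D\cup N$. The set $\mathbf C$ is *scattered*, or *tree-like*, if every harmful extension is $\mathcal F$-harmful for the class $\mathcal F$ of that name.

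In a scattered support, a new value occurs in only one fact. Hence scattered sets are tree-like.

**Example 12.** A set is *acyclic* [6] if its relations can be ordered so that each condition uses only relations below that of the statement's atom. Acyclic sets, such as $\mathbf C_{\rm hub}$, are scattered. Indeed, among the added facts of a kernel, one with the lowest relation is supported by kept facts alone.

The set $\mathbf C_{\rm next}$ is tree-like, since a fact and its support are always the image of a path with two edges.

Now take the extension with just two added facts $\mathit{conn}(u,v)$ and $\mathit{conn}(v,u)$, where $u\neq v$ are new. It is harmful for both $\mathbf C_{\rm next}$ and $\mathbf C_{\rm back}$. For $\mathbf C_{\rm next}$, every support $F$ contains two connected added facts, so this set is not scattered. For $\mathbf C_{\rm back}$, every support $F$ contains a cycle through a new value, so this set is not tree-like.

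For the lower bounds we need a place to store the input and a way to exclude known values. Let $\mathbf C^+$ be $\mathbf C$ together with the following statements on fresh relations:
$$\mathit{Compl}(\mathit{aux}(X,Y,Z);\mathit{true}),\qquad \mathit{Compl}(\mathit{old}(X);\mathit{true}),\qquad \mathit{Compl}(\mathit{new}(X);\mathit{old}(X)).$$
These statements are acyclic, and the kernel is computed separately on the two groups of relations. So $\mathbf C^+$ is scattered, or tree-like, exactly when $\mathbf C$ is.

**Theorem 13 (Trichotomy).** *For a finite set $\mathbf C$ of TCSs, let $\mathcal K$ be*

1. *PTime, if $\mathbf C$ is scattered;*
2. *NP, if $\mathbf C$ is tree-like but not scattered;*
3. *ExpTime, if $\mathbf C$ is not tree-like.*

*For every Datalog query $Q$, evaluating $Q^{\rm opt}$ is in $\mathcal K$, both wrt $\mathbf C$ and wrt $\mathbf C^+$. For some Boolean Datalog query $Q$, evaluating $Q^{\rm opt}$ wrt $\mathbf C^+$ is $\mathcal K$-hard. It is decidable which case applies.*

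Sections 4.2 and 4.3 prove the upper and lower bounds. Appendix B proves decidability.

### 4.2 Evaluating the Optimal Generalization

Let $D$ and $\bar t$ be given. We replace $D$ by its kernel, and let $U$ consist of the values in $D$, $\bar t$, $Q$ and $\mathbf C$. For a $U$-proof tree with body $B$, we regard $D\cup B$ as an extension. Its kept facts are those of $D$, and its new values are those outside $U$.

We have $\bar t\in Q^{\rm opt}(D)$ iff $D\cup B$ is harmless for some $U$-proof tree with answer $\bar t$. One direction is immediate. For the other, let $\bar t\in Q(D')$ with $K(D')=D$, and apply (P). The map $h$ sends $K(D\cup B)$ into $D$. As $h$ fixes $U$ and sends no other value into $U$, it follows that $K(D\cup B)=D$.

An *annotation* gives each node $v$ a timetable $\tau_v$ for $(V_v,D\cup S_v)$ in which the facts of $D$ have time $\infty$ and the facts of $S_v\setminus D$ have finite time. It is *coherent* if every node agrees with its parent on the *interface* of its head $f$. The interface depends on the case of Theorem 13:

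1. the tests over $V_0$;
2. the tests over $U$, and the tests over $V_0\cup\{x\}$ for each new value $x$ of $f$;
3. all tests over $U$ and the values of $f$.

**Lemma 14 (Interfaces Suffice).** *The extension $D\cup B$ is harmless iff the proof tree has a coherent annotation.*

*Proof.* If the extension is harmless, its actual timetable gives such an annotation. For the converse in Case 3, apply Lemma 6 to an added fact of the kernel with least time, as in the proof of Theorem 3.

In Cases 1 and 2, suppose that there is a coherent annotation and the extension is harmful. Take $N$ as in Definition 11. For each $b\in N$, choose a node $v(b)$ with $b\in S_{v(b)}$. Let $a\in N$ minimize $\tau_{v(a)}(a)$, and call this finite time $\lambda$. Let $h\colon F\to D\cup N$ be an $\mathcal F$-support with $ha'=a$. We arrange $F$ in a tree to which Lemma 6 applies. Every node of this tree contains $V_0$.

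*Case 1.* Take one node for each component of the incidence graph of $F$, holding its facts and values. If the component has an added fact $b'$, which is then unique, pull back $\tau_{v(hb')}$ along $h$. Otherwise all its values are old, and we pull back the timetable of the root. Different nodes share only $V_0$, and their timetables agree on the tests over $V_0$. Connect them into a tree arbitrarily.

*Case 2.* Delete the new values from the incidence graph of $F$, and call the components *blocks*. We use three kinds of nodes.

- Each block has a node that holds its old values and kept facts. Its timetable is pulled back from the root.
- Each added fact $b'$ has a node, adjacent to the node of its block. It holds $b'$, the values of $b'$ and the values of the block. Its timetable is pulled back from $v(hb')$.
- Each new value $x$ has a node that holds $x$ and is adjacent to the nodes of the facts containing $x$. Its timetable is pulled back from any node that contains $hx$.

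A cycle among these nodes would visit the node of some new value $x$. Two distinct facts containing $x$ would then be connected in $F$ without passing through $x$. This is impossible, as $F$ is tree-like. So the nodes form a forest, in which the nodes containing any given value outside $V_0$ are connected.

All nodes of the proof tree agree on the tests over $U$. All those containing a new value $y$ agree on the tests over $V_0\cup\{y\}$. Hence adjacent timetables in the forest agree. Connect its trees arbitrarily.

In both cases every fact of $F$ has time at least $\lambda$, while $a'$ has time $\lambda$ and is supported in $F$. This contradicts Lemma 6. ∎

*Proof of the upper bounds in Theorem 13.* A *state* is now an intensional fact with an order type on its interface. A *transition* is a rule instance with the order type of a timetable allowed in an annotation. Both are taken up to renaming of new values. A transition derives the state of its head from the states of its body. By Lemma 14 and rescaling, $\bar t\in Q^{\rm opt}(D)$ iff some state of the goal fact for $\bar t$ is derivable.

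Since $Q$ and $\mathbf C$ are fixed, there are polynomially many rule instances and tests. A transition has polynomial size and can be checked in polynomial time.

*Case 3.* There are exponentially many states and transitions, so all derivable states can be computed in exponential time.

*Case 2.* All states in a derivation have the same order type on the tests over $U$. An interface contains only a bounded number of further tests, so only polynomially many states extend that order type. We guess a list of distinct such states, each with a transition that derives it from earlier ones.

*Case 1.* There are polynomially many states. It remains to decide in polynomial time whether a rule instance $v$ has an allowed timetable with a given order type on the tests over $V_0$.

Call these tests and the facts of $D\cup S_v$ the *generators*. The facts of $D$ have time $\infty$, so there are boundedly many order types on the generators to try. For each, choose times that realize it. Let $\tau(q)$ be the largest $\lambda$ such that the generators with time at least $\lambda$ imply $q$. If there is no such $\lambda$, use a common value below all others.

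The function $\tau$ satisfies (T1) and is computable in polynomial time. Suppose that some allowed timetable $\tau'$ has the chosen times on the generators. Taking the common value small enough, we get $\tau\le\tau'$, with equality on the generators. Then $\tau$ also satisfies (T2). It therefore suffices to check $\tau$. ∎

### 4.3 Lower Bounds

We show that a set outside a class always allows added facts to store bits. If $\mathbf C$ is not scattered, they can store one bit string. If it is not tree-like, they can store any number of strings, each addressed by a tuple of new values.

Let $E$ be an extension and $Z$ a set of its new values. Let $N_0,N_1$ be disjoint sets of added facts. If $Z\neq\emptyset$, we require that $N_0\cup N_1$ consists of exactly the facts that contain a value of $Z$.

For a nonempty finite 0/1 matrix $M$, we define the *grid* $E[M]$. Take a copy of $Z$ for each row, and a copy of all other values outside $V_0$ for each column. For each cell $(i,j)$, put a copy of $E\setminus N_{1-M_{ij}}$ on the values of row $i$ and column $j$. Thus each cell holds one of $N_0$ and $N_1$. With the inherited marks, $E[M]$ is an extension and has a morphism to $E$.

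**Definition 15 (Conflict).** Let $E$ be harmful. The tuple $(E,Z,N_0,N_1)$ is

- a *weak conflict* if $Z=\emptyset$ and $E[M]$ is harmless for all $M$ with one row;
- a *strong conflict* if $Z\neq\emptyset$ and $E[M]$ is harmless for all $M$.

Strong conflicts are modelled on Shelah's independence property [16]. In the next proof we remove cycles over one value at a time, in the spirit of the partite construction of Nešetřil and Rödl [13].

**Lemma 16 (Existence of Conflicts).** *If $\mathbf C$ is not scattered, it has a weak conflict. If $\mathbf C$ is not tree-like, it has a strong conflict.*

*Proof.* Let $\mathcal F$ be the class in question, and suppose that there is no conflict of the corresponding kind. Let $E$ be a harmful extension with $n$ added facts. We show that $E$ is $\mathcal F$-harmful.

*Step 1: witnesses.* A *witness* is a marked instance that has sets $A_0\supseteq\dots\supseteq A_n\neq\emptyset$ of added facts such that each fact of $A_{i+1}$ is supported by kept facts and facts of $A_i$. Images of witnesses under morphisms are witnesses. Following supports from an added fact of the kernel shows that every harmful extension contains a witness with at most $L=(\rho+1)^n$ facts.

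It suffices to find a witness in $\mathcal F$ with a morphism $h$ to $E$. Indeed, two consecutive sets in the chain $hA_0\supseteq\dots\supseteq hA_n$ are then equal, and this set satisfies Definition 11.

*Step 2: a witness that cannot be folded.* For an extension $E'$, let $\Theta(E')$ be the finite set of isomorphism types of marked instances that have at most $L$ facts and a morphism to $E'$. Among the harmful extensions with a morphism to $E$, choose $E'$ so that $\Theta(E')$ is minimal under inclusion. Choose a witness $F\in\Theta(E')$ with the fewest values. Then:

> (∗) Every morphism $F\to E'$ is injective. Moreover, $F$ has a morphism to every harmful extension that has a morphism to $E'$.

We claim that $F\in\mathcal F$. Starting from $E'$, we repeatedly replace the current harmful extension $H$ by a harmful grid $H[M]$. Such a grid exists because there is no conflict. We compose the morphisms, and say that a fact or value lies *over* its image in $E'$.

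*Step 3, without weak conflicts.* Treat each pair of distinct added facts $a,b$ of $E'$ in turn. Let $Z=\emptyset$, and let $N_0$ and $N_1$ be the facts of $H$ over $a$ and over $b$. Pass to a harmful grid with one row. No column holds both kinds of facts, so no path joins a fact over $a$ to a fact over $b$. Later steps preserve this property, since morphisms map paths to walks.

By (∗), $F$ maps to the final extension, and distinct facts of $F$ lie over distinct facts of $E'$. Hence $F$ is scattered.

*Step 3, without strong conflicts.* Treat in turn each pair of a new value $x$ of $E'$ and a fact $a$ containing it. Call a cycle *bad* if it maps injectively to $E'$ and uses an edge over the edge between $x$ and $a$.

Let $Z$ be the set of values of $H$ over $x$. If it is empty, there is no bad cycle. Otherwise, let $N_0$ be the facts over $a$, let $N_1$ be the other facts that contain a value of $Z$, and pass to a harmful grid.

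A bad cycle in this grid visits exactly one value over $x$. All its other values are therefore column values. They belong to a single column, because no fact meets two columns. The two facts next to the value over $x$ thus belong to the same cell. But exactly one of them lies over $a$, so that cell holds facts of both $N_0$ and $N_1$, which is impossible. Later steps create no bad cycle for this pair, since it would map to one in the present grid.

By (∗), a cycle of $F$ through a new value would give a bad cycle, for some pair, in the final extension. Hence $F$ is tree-like. ∎

*Proof of the lower bounds in Theorem 13.* We can store any fixed list of relations in $\mathit{aux}$. Each tuple gets an identifier $i$, and $\mathit{aux}(i,c,v)$ records that its attribute named by the constant $c$ has value $v$. A Datalog query over stored relations is complete and so equals $Q^{\rm opt}$. This gives PTime-hardness in Case 1.

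In the other cases, fix a conflict $(E,Z,N_0,N_1)$ from Lemma 16, weak in Case 2 and strong in Case 3. For a number $m$, let the instance $D$ consist of

- the kept facts of a grid with $m$ columns;
- a stored relation $\mathit{col}(j,\bar p)$ that lists the values of column $j$;
- the fact $\mathit{old}(v)$ for every value $v$ in a column or in $V_0$;
- further stored relations, which order the columns and describe the input of the reduction.

This instance is closed. For $b\in\{0,1\}$, define the predicate $\mathit{bit}_b(\bar Z,J)$ by one rule. Its body consists of $\mathit{col}(J,\bar P)$, the added facts of $E\setminus N_{1-b}$, and a $\mathit{new}$-atom for each variable in $\bar Z$. Here the variables $\bar Z$ replace the values of $Z$, and $\bar P$ replaces the other values outside $V_0$. We use two observations.

(a) *If $K(D')=D$, then $\mathit{bit}_0(\bar z,j)$ and $\mathit{bit}_1(\bar z,j)$ never both hold over $D'$.* The instances $D'$ and $D$ have the same $\mathit{aux}$- and $\mathit{old}$-facts. No value satisfies both $\mathit{new}$ and $\mathit{old}$, since $D$ has no $\mathit{new}$-fact. If both bits held, then $\bar z$ would avoid $V_0$ and all columns. We would obtain a map from $E$ into $D'$ that fixes $V_0$ and sends every added fact outside $D$. As $E$ is harmful, one of these images would lie in $K(D')$, a contradiction.

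(b) *Let $M$ have $m$ columns, and only one row if the conflict is weak. There is an instance $D'$ with $K(D')=D$ over which $\mathit{bit}_{M_{ij}}(\bar z_i,j)$ holds for all $i,j$, where $\bar z_i$ lists the values of row $i$.* Add to $D$ the grid $E[M]$ and the $\mathit{new}$-facts for its row values. The kernel remains $D$, because the grid is harmless.

*Case 2.* We reduce from satisfiability of a CNF formula with $m$ variables. The program runs through the stored list of clauses. For each clause it chooses a literal, and checks $\mathit{bit}_1(j)$ or $\mathit{bit}_0(j)$ according to the literal's variable $j$ and sign. By (a) and (b), $Q^{\rm opt}(D)$ is true iff the formula is satisfiable.

*Case 3.* Let $\psi(u,v,w,y)$ be a CNF formula over four blocks of $m$ variables. Let $W$ be the least set of $m$-bit strings that contains $0^m$, and that contains $u$ whenever $v,w\in W$ and $\psi(u,v,w,y)$ holds for some $y$. Deciding whether $1^m\in W$ is ExpTime-hard. Indeed, $\exists y\,\psi$ can express the acceptance rule of an alternating polynomial-space machine, and these machines accept exactly the languages in ExpTime [3].

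As in Case 2, a predicate $\mathit{sat}$ runs through the clauses, now reading each literal from the appropriate one of four tuples. Predicates $\mathit{all}_0$ and $\mathit{all}_1$ run through the columns and check $\mathit{bit}_0$ and $\mathit{bit}_1$, respectively. The remaining rules are
$$\begin{aligned}
\mathit{win}(\bar Z)&\leftarrow \mathit{all}_0(\bar Z),\\
\mathit{win}(\bar Z_1)&\leftarrow \mathit{win}(\bar Z_2),\ \mathit{win}(\bar Z_3),\ \mathit{sat}(\bar Z_1,\bar Z_2,\bar Z_3,\bar Z_4),\\
Q&\leftarrow \mathit{win}(\bar Z),\ \mathit{all}_1(\bar Z).
\end{aligned}$$
This program does not depend on $\psi$.

If $1^m\in W$, apply (b) to the matrix whose rows are all $2^m$ strings. Then $Q(D')$ is true, and hence so is $Q^{\rm opt}(D)$.

Conversely, let $K(D')=D$ and let $Q(D')$ be true. Associate with each tuple $\bar z$ the string whose $j$-th bit is 1 iff $\mathit{bit}_1(\bar z,j)$ holds. By (a), every successful bit check agrees with this string. By induction, the string of every tuple satisfying $\mathit{win}$ lies in $W$. So $1^m\in W$. ∎

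**Corollary 17 (No Tractable MCG).** *If $\mathbf C$ is not tree-like, then some Boolean Datalog query has no MCG wrt $\mathbf C^+$ among the queries that can be evaluated in polynomial time.*

*Proof.* Take $Q$ from Case 3, and let $Q'$ be a polynomial-time complete generalization. Since PTime differs from ExpTime, there is a closed instance $D_0$ on which $Q'$ is true and $Q^{\rm opt}$ is false. Change $Q'$ to false on all instances whose kernel is isomorphic to $D_0$ over the constants of $Q$ and $\mathbf C$. The result is a strictly smaller complete generalization, and it can still be evaluated in polynomial time. ∎

## 5 Conclusion

The MCG of a conjunctive query extends to Datalog in two ways. Among the queries preserved under homomorphisms, it is always a computable Datalog query. Among all queries, its worst-case cost depends on how missing facts can support each other: essentially one at a time, along trees, or around cycles through new values.

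The trichotomy classifies sets of statements by their hardest query, and its lower bounds use the three auxiliary statements. We leave open the classification of individual pairs $(Q,\mathbf C)$ and the exact complexity of recognizing the three classes.

## References

1. V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. *J. ACM* 62(3), 2015.
2. M. Benedikt, P. Bourhis, B. ten Cate, G. Puppis. Querying visible and invisible information. *LICS*, 2016.
3. A. K. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
4. S. Chaudhuri, P. G. Kolaitis. Can Datalog be approximated? *JCSS* 55(2), 1997.
5. S. Chaudhuri, M. Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *JCSS* 54(1), 1997.
6. J. Corman, W. Nutt, O. Savković. Complete approximations of incomplete queries. arXiv:2407.20932, 2024.
7. B. Courcelle. Recursive queries and context-free graph grammars. *Theor. Comput. Sci.* 78(1), 1991.
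8. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic.* Cambridge University Press, 2012.
9. A. Y. Levy. Obtaining complete answers from incomplete databases. *VLDB*, 1996.
10. A. Y. Levy, Y. Sagiv. Semantic query optimization in Datalog programs. *PODS*, 1995.
11. C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533, 2019.
12. A. Motro. Integrity = validity + completeness. *ACM TODS* 14(4), 1989.
13. J. Nešetřil, V. Rödl. A short proof of the existence of highly chromatic hypergraphs without short cycles. *J. Combin. Theory B* 27, 1979.
14. S. Razniewski, W. Nutt. Completeness of queries over incomplete databases. *PVLDB* 4(11), 2011.
15. O. Savković, P. Mirza, A. Tomasi, W. Nutt. Complete approximations of incomplete queries. *PVLDB* 6(12), 2013.
16. S. Shelah. Stability, the f.c.p., and superstability. *Ann. Math. Logic* 3, 1971.
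17. O. Shmueli. Equivalence of Datalog queries is undecidable. *J. Logic Programming* 15(3), 1993.

## Appendix

### A. MCGs Require Large Programs

*Proof of Proposition 7.* Let $\mathit{one}$ and $\mathit{zero}$ have arity $n+1$, and let $e$ be binary. The set $\mathbf C_n$ consists of
$$\mathit{Compl}(\mathit{one}(Z,\bar P);\mathit{zero}(Z,\bar P)),\quad \mathit{Compl}(\mathit{zero}(Z,\bar P);\mathit{one}(Z,\bar P)),\quad \mathit{Compl}(e(X,Y);\mathit{true}).$$
We let a value $z$ stand for a number with $2^n$ bits, indexed by $\bar p\in\{0,1\}^n$. Rules of polynomial size define predicates $\mathit{min}(Z)$, $\mathit{max}(Z)$ and $\mathit{succ}(Z',Z)$. They run through all indices, read each bit through $\mathit{one}$ or $\mathit{zero}$, and check that $Z=0$, $Z=2^{2^n}-1$ and $Z=Z'+1$, respectively. Add the rules
$$\begin{aligned}
\mathit{path}(Z,X,Y)&\leftarrow \mathit{min}(Z),\ e(X,Y),\\
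\mathit{path}(Z,X,Y)&\leftarrow \mathit{succ}(Z',Z),\ \mathit{path}(Z',X,X'),\ \mathit{path}(Z',X',Y),\\
Q_n(X,Y)&\leftarrow \mathit{max}(Z),\ \mathit{path}(Z,X,Y).
\end{aligned}$$
Consider instances that contain only $e$-facts. A proof tree contributes to $Q_n^{\rm hom}$ on such an instance only if it reads no bit in both ways. Its $e$-facts then form a walk of length $\ell=2^{2^{2^n}-1}$ between the answer values. For some such tree, this walk is a simple path without constants. So on these instances, $Q_n^{\rm hom}$ returns the pairs joined by a walk of length $\ell$.

Let $\Pi$ be a program for $Q_n^{\rm hom}$ of size $\sigma$, with set of constants $U$. We may assume $k\le\sigma$. Call a $U$-proof tree of $\Pi$ *increasing* if

- its body consists of $e$-facts on values outside $U$, and
- its values outside $U$ can be labelled by rationals, injectively at each node, so that labels increase along $e$.

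Applying (P) to a path of length $\ell$ that avoids $U$ shows that an increasing tree exists. Take one with the fewest nodes, together with a labelling.

The *pattern* of a node records the predicate of its head, the constants in the head with their positions, and the order of the labels of the other arguments. There are at most $H=(2\sigma)^{k+1}$ patterns. No pattern repeats along a branch. Otherwise we could put a renamed copy of the lower subtree in place of the upper one and rescale its labels, which would give a smaller increasing tree.

Hence the body has at most $\sigma^H$ facts. It is an acyclic graph on which $\Pi$ has an answer, so it has at least $\ell$ edges. Thus $(2\sigma)^{k+1}\log_2\sigma\ge2^{2^n}-1$, and the claim follows. ∎

### B. The Classification Is Decidable

We use the theorem that finite satisfiability is decidable for guarded negation fixpoint logic [1]. This logic extends existential positive logic by two constructs. One is a negation whose free variables all occur in a conjoined atom or equality, its guard. The other is a least fixed point of a positive, guarded definition without first-order parameters.

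Let $\mathcal F$ be either class, and suppose that some harmful extension is not $\mathcal F$-harmful. Then the same holds for its kernel. So $\mathbf C$ fails the condition of Definition 11 iff there is an extension such that

1. it is closed and has an added fact;
2. repeatedly deleting the added facts that have no $\mathcal F$-support among the remaining facts deletes all added facts.

We encode the marks by two symbols $R^{\rm kept}$ and $R^{\rm add}$ for each relation $R$, and by a unary symbol for the new values. To eliminate constants, we try all of the finitely many choices for the marked facts over $V_0$. For the other facts, we use a separate symbol for each placement of constants.

Being an extension and Condition 1 are expressible with guarded negation. They say that some added fact exists, that certain CQs have no match, and that every fact of a given kind satisfies a certain union of CQs.

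Up to isomorphism, there are finitely many pairs $(F,a')$ such that $F\in\mathcal F$ has at most $\rho+1$ facts and $a'\in F$ is supported in $F$. We can list them. The facts deleted in Condition 2 form the simultaneous least fixed point of
$$\mathit{Del}_R(\bar x)\ \leftarrow\ R^{\rm add}(\bar x)\wedge\neg\bigvee_{(F,a')}\varphi_{F,a'}(\bar x).$$
Here $\varphi_{F,a'}$ says that some morphism from $F$ maps $a'$ to the added fact $R(\bar x)$ and uses no deleted fact. It is an existentially quantified conjunction of equalities, kept facts, unary marks or their negations, and formulas $S^{\rm add}(\bar y)\wedge\neg\mathit{Del}_S(\bar y)$.

All negations are guarded, and the predicates $\mathit{Del}_S$ occur positively. The simultaneous fixed point can be written with nested ones in the usual way. Hence Condition 2 is expressible as well, and it is decidable whether $\mathbf C$ is scattered and whether it is tree-like. This completes the proof of Theorem 13. ∎
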